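# EXPONENTIAL SUCCINCTNESS OF ONE FLOATING-POINT NEURON OVER EVERY MODAL COUNTING LOGIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-precision graph neural networks (GNNs) can be exponentially smaller than equivalent graded modal formulas. The known arithmetic examples become small again when the logic gains linear or modular constraints, which raises the question of how much arithmetic compact extraction requires. We show that no amount suffices. With $w$-bit floats summed in increasing order, a single neuron requires $2^{w-\mathcal O(\log w)}$ counting terms in any modal logic, even one with arbitrary numerical predicates, sharing, and global counts. Plain graded modalities match this bound up to a polynomial in $w$. If a count may depend on both ends of an edge, the cost is $q2^{p/2}$ up to such a polynomial, where $p$ is the precision and $q$ the exponent bound. Monadic second-order logic, which has no counting terms, admits polynomial-size extraction. We also give a two-neuron floating-point GNN that exact ReLU GNNs with arbitrary real weights cannot approximate with any fixed fidelity above $1/2$ unless they have $2^{\Omega(p)}$ neurons. Finally, non-emptiness is NEXPTIME-complete, already at depth one and without global readout. All the lower bounds come from rounding inside the neighborhood sum.

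## 1 INTRODUCTION

Every floating-point GNN has an exact symbolic description. Layered networks define the properties of graded modal logic (GML) (Ahvonen et al., 2025), and recurrent networks define those of the graded modal substitution calculus (GMSC) (Ahvonen et al., 2024). Whether such a description is usable depends on its size.

Anonymous (2026) proved that it can be exponentially larger than the network. The two witnesses are bounded degree parity and a weighted threshold. A modular predicate makes the first short, and a linear inequality makes the second short. That paper accordingly attributes the gap to arithmetic on multiplicities. It asks for the weakest useful extension of threshold counting, and for a hierarchy of target languages showing which arithmetic is needed for compact extraction.

We give such a hierarchy, and arithmetic plays no part in it. Our test case is a single neuron. Each node $v$ carries a number $x_v\in[0,1)$ from a floating-point system $S$, and

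$$D_S(v)\quad\Longleftrightarrow\quad x_v>\mathrm{SUM}_S\{\!\{x_{v'}:(v,v')\in E\}\!\}. \tag{1}$$

If the sum were exact, one neighbor count per binary place would decide (1). In double precision that is 1,074 counts. With the rounded sum of the standard model, more than $3\cdot10^{14}$ counts are necessary, whatever is computed from them.

The reason is that a count is additive over neighbors, whereas a rounding error depends on which other neighbors are present. One summand can erase a difference in the last bit of the accumulator. Without that summand, suitable further neighbors carry the difference to the end of the sum. We use this to show that the counts of a correct formula must determine an arbitrary subset of exponentially many floats.

We prove the following.

- **Arithmetic does not help.** Every modal counting logic needs $\Omega(2^w/w^2)$ counting terms for $D_S$. GML needs only $\mathcal O(w^32^w)$ modalities per aggregated coordinate, for every layered network (Section 3).
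- **Edge-dependent counting saves half the mantissa.** The optimal number of terms becomes $q2^{p/2}$, up to a factor $\mathcal O(w)$ in each direction (Section 4).
- **Approximation and real weights do not help.** A two-neuron network remains exponentially hard at any fixed fidelity above $1/2$, both for these logics and for exact real-valued ReLU GNNs (Section 5).
- **Set quantifiers do help.** Every layered network has an equivalent monadic second-order (MSO) formula of polynomial size. Reasoning remains hard, since non-emptiness is NEXPTIME-complete at depth one (Section 6).

Table 1: Worst-case cost of describing a layered network. The first three rows are per aggregated coordinate, and $2^w=\Theta(q2^p)$.

| Target (measure) | Lower bound | Upper bound |
|---|---|---|
| GML with sharing (modalities) | $\Omega(2^w/w^2)$ | $\mathcal O(w^32^w)$ |
| Modal counting, any arithmetic (terms) | $\Omega(2^w/w^2)$ | $\mathcal O(2^w)$ |
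| Guarded counting, any arithmetic (terms) | $\Omega(q2^{p/2}/w)$ | $\mathcal O(wq2^{p/2})$ |
| Exact real ReLU GNN (neurons) | $\Omega(2^{p/8}/\sqrt p)$ | not studied |
| MSO (formula size) | not studied | polynomial in encoded size |

**Significance for symbolic extraction.** Arithmetic modal logics were proposed as targets because they match exact-arithmetic GNNs efficiently (Nunn et al., 2024). Our bounds show that this efficiency is lost under sequential rounding, and that further numerical predicates cannot restore it. Finite precision thus reduces expressive power, yet it can make a network exponentially more succinct.

**Related work.** The closest results are those of Anonymous (2026) and the earlier weighted-counting separation of Galliani et al. (2023). Their lower bounds against logic apply to threshold counting. Ours also cover linear, Presburger, and polynomial constraints on counts (Nunn et al., 2024; Demri & Lugiez, 2010; Sälzer et al., 2026).

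For verification, Sälzer et al. (2025) prove PSPACE-completeness for local quantized GNNs. Their procedure adds all coordinates along one enumeration of the neighbors. In the isomorphism-invariant model studied here each coordinate is sorted separately, and our hardness proof depends on that difference. NEXPTIME-hardness was known with global readout (Chernobrovkin et al., 2025), and for degree-bounded graphs with labels of unrestricted precision (Sälzer, 2026).

Several tools are borrowed. Rounding was used as a source of nonlinearity by Foerster (2017). Communication lower bounds were applied to GNNs by Loukas (2020). Cancelling the common part of two inputs is a standard argument for linear sketches. Appendix A adapts expander-based sparse recovery (Xu & Hassibi, 2007), and Appendix B follows the link between VC dimension and communication under product distributions (Kremer et al., 1999).

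## 2 MODELS AND SIZE MEASURES

**Floats.** We use the binary systems of Ahvonen et al. (2024),

$$S=S(p,q)=\{\pm k2^{e-p}:0\le k<2^p,\ -q\le e\le q\},$$

where $k,e$ are integers. Throughout, $q\ge p\ge11$. The word width is $w=p+\lceil\log_2(2q+1)\rceil+1$. Put $H=2^{p-1}$, let $\eta=2^{-p-q}$ be the least positive float, and let $\omega$ be the largest float. For $0\le a<\omega$, $\mathrm{ulp}(a)$ is the distance from $a$ to the next float.

Operations round to nearest with ties to even, and overflow saturates. We write $\oplus$ for rounded addition. The function $\mathrm{SUM}=\mathrm{SUM}_S$ starts an accumulator at zero and adds the elements of a multiset in increasing order. This is the usual convention in the logical study of GNNs (Ahvonen et al., 2024; Kuusisto & Lutz, 2026). Multiset union is written $+$.

Let $u\ge\eta$ be a power of two with $2Hu\le\omega$. All multiples of $u$ in $[0,2Hu]$ are floats, and there are no other floats in $[Hu,2Hu]$. Hence

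$$a\oplus x=u\cdot\mathrm{rnd}\big((a+x)/u\big)\qquad\text{if } a\ge Hu,\ x\ge0,\ a+x\le2Hu, \tag{2}$$

where rnd rounds to the nearest integer with ties to even. For real $z$ and integer $k$,

$$\mathrm{rnd}(z+2)=\mathrm{rnd}(z)+2,\qquad \mathrm{rnd}(k+\tfrac12)=2\lceil k/2\rceil. \tag{3}$$

Since all floats are multiples of $\eta$, a rounded difference has the sign of the exact difference.

**Finite-precision GNNs.** Graphs are finite and labeled by sets of propositions. The out-neighbors of $v$ form the set $N(v)$, and undirected graphs have a symmetric edge relation. We use the layered R-simple networks of Anonymous (2026). With $\sigma(z)=\min(\max(z,0),1)$, each of $L$ layers of dimension $d$ computes, in $S$,

$$x_v'=\sigma\big(Cx_v+A\,\mathrm{SUM}\{\!\{x_{v'}:v'\in N(v)\}\!\}+b\big).$$

The sum is coordinatewise. Initial states are computed from label bits by a circuit of affine gates followed by $\sigma$, so all states lie in $[0,1]^d$. An affine threshold gives the verdict. The *encoded size* counts the bits of the format, the parameters, and the initialization circuit.

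The property $D_S$ has a network with $L=d=1$, $C=1$, $A=-1$, and $b=0$, which accepts on positive output. A label lists mantissa bits $m_1,\dots,m_p$ and the bits $e_i$ of a number $e\le q$. Initialization computes $z=\sum_i m_i2^{-i}$ and then applies, for each exponent bit,

$$z\leftarrow\sigma\Big(\sigma(z-e_i)+\sigma\big(2^{-2^i}z-\sigma(1-e_i)\big)\Big).$$

This multiplies $z$ by $2^{-e}$ exactly. Thus every float in $[0,1)$ has a label, and we fix one for each. The encoded size is $\mathcal O(w^2)$.

**Counting circuits.** To treat all choices of arithmetic at once, we charge only for counting. A *counting circuit of cost $r$* is a list of terms $t_1,\dots,t_r$. The *view* of $v$ after $i$ terms is $s_i(v)=(\lambda(v),t_1(v),\dots,t_i(v))$, where $\lambda(v)$ is its label. The next term is specified by an arbitrary predicate $\phi$. There are three kinds of circuit:

$$\begin{aligned}
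\textit{threshold:}\quad&t_{i+1}(v)=\big[\,\#\{v'\in N(v):\phi(s_i(v'))\}\ge k\,\big],\\
\textit{modal:}\quad&t_{i+1}(v)=\#\{v'\in N(v):\phi(s_i(v'))\},\\
\textit{guarded:}\quad&t_{i+1}(v)=\#\{v'\in N(v):\phi(s_i(v),s_i(v'))\}.
\end{aligned}$$

Modal and guarded circuits may also use global terms $\#\{v'\in V:\phi(s_i(v'))\}$. The verdict at $v$ is an arbitrary predicate of $s_r(v)$. None of these predicates has to be computable.

Threshold circuits of cost $r$ are exactly GML formulas with $r$ modalities when subformulas are shared. A modal formula with $r$ distinct counting terms $\#\varphi$, combined by any numerical predicates, is a modal circuit of cost $r$. Guarded circuits additionally let the counted condition depend on the node that is counting.

Recursion is covered by unrolling. Suppose a GMSC program, with any such extensions, has $r$ counting terms and accepts within $T$ rounds whenever it accepts. It then gives a circuit of cost at most $r(T+1)$, so our lower bounds apply to this product.

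## 3 ARITHMETIC ON COUNTS DOES NOT HELP

Let $\mathcal X$ consist of the floats $k2^{e-p}$ with $-q\le e\le-p$, $H\le k<2H$, and $k\equiv16\pmod{256}$. Then

$$|\mathcal X|=(q-p+1)2^{p-9},\qquad\mathcal X\subset(0,2^{-p}).$$

Elements $y<y'$ of $\mathcal X$ satisfy

$$y'-y\ge256\,\mathrm{ulp}(y)>128y/H. \tag{4}$$

The following lemma constructs two nearly identical neighborhoods. A chosen summand makes their sums equal, while a chosen set of larger summands leaves them different.

**Lemma 3.1 (Persistence lemma).** *Let $x\in\mathcal X$ and $Y\subseteq\mathcal X\cap(x,1)$. There are finite multisets $P,P'$ of floats in $(0,1)$ such that*

1. *$\mathrm{SUM}(P+Y)<\mathrm{SUM}(P'+Y)<1/2$;*
2. *$\mathrm{SUM}(P+\{x\}+Z)=\mathrm{SUM}(P'+\{x\}+Z)$ for every $Z\subseteq\mathcal X\cap(x,1)$.*

*Proof.* Measure numbers in units of $\mathrm{ulp}(x)$, so that $H\le x<2H$ and $x\equiv16\pmod{256}$. We check at the end that the construction stays in range. The multiset $P$ consists of $H+1$ copies of 32 and a multiset $Q$ of values above $x$, chosen below. The multiset $P'$ has one more copy of 32. These copies are added first, and give exactly $32(H+1)$ and $32(H+2)$.

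In item (2), the next summand is $x$. Write $x/32=8i+\frac12$. By (2) and (3), both accumulators become $32(H+2+8i)$. The remaining summands agree, so item (2) holds for every $Q$.

For item (1), we build $Q$ in stages $u=32,64,128,\dots$. Let $g_u$ be the unique odd multiple of $u$ in $(x+4u,x+6u]$. We maintain the following invariant.

> The elements of $Q$ chosen so far are at most $g_u$. After the copies of 32, these elements, and $Y\cap(x,g_u)$ have been summed, the two accumulators are $a$ and $a+u$, where $Hu\le a\le Hu+g_u$.

It holds for $u=32$ with $Q$ empty, because $g_{32}\le x+192$ and $Y$ has no element below $x+256$.

Assume it for $u$, and write $g=g_u$, $g'=g_{2u}$, and $Y_u=Y\cap[g,g')$. Then $2u<g'-g<8u$ and $g'<3g$. Put into $Q$ the two values $g+u/2$ and $g'-u/2$, and possibly one extra copy of $g$.

We first check that (2) applies to these summands and to $Y_u$. By (4), $|Y_u|\le1+Hu/(16g)$. Each addition raises an accumulator by at most $g'$, since $g'$ is a multiple of $u$. All intermediate values are therefore at most

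$$Hu+g+u+(|Y_u|+3)g'\le Hu+5g'+\tfrac3{16}Hu\le Hu+10H+60u+\tfrac3{16}Hu<2Hu. \tag{5}$$

The last step uses $u\ge32$ and $H\ge1024$. The new elements of $Q$ are multiples of $u/2$ below $Hu$, so they are floats.

The stage has three steps.

*Doubling the gap.* Every summand in $[g,g+u/2)$ adds exactly $g$ to both accumulators. Since $g/u$ is odd, we can include or omit the extra copy of $g$ so that the lower accumulator is an odd multiple of $u$ after these summands. The next summand is $g+u/2$. For some even $k$, the two results are $u\cdot\mathrm{rnd}(k+\frac12)=ku$ and $u\cdot\mathrm{rnd}(k+\frac32)=(k+2)u$.

*Preserving it.* By (3), every further summand below $g'$ preserves the gap $2u$. After the first copy of $g'-u/2$, both accumulators are multiples of $2u$. Each remaining summand in $[g'-u/2,g')$ then adds exactly $g'$, which is also a multiple of $2u$.

*Changing scale.* Put copies of $g'$ into $Q$ until the lower accumulator first reaches or passes $2Hu$. These additions are exact, because their results are multiples of $2u$ below $4Hu$. This establishes the invariant for $2u$.

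Stop at the first $u$ with $g_u>\max\mathcal X$. All of $Y$ has then been added, and the sums differ by $u$. No number used exceeds $Hu+g_u+u\le2Hu$.

Now return to absolute units. Either $u=32\,\mathrm{ulp}(x)\le x/32$, or $2u<g_{u/2}\le\max\mathcal X$. In both cases $u<2^{-p-1}$, so $2Hu<1/2$. □

**Theorem 3.2 (Modal counting).** *Every modal counting circuit for $D_S$ has cost at least*

$$\frac{|\mathcal X|}{\log_2(|\mathcal X|+1)}=\Omega(2^w/w^2).$$

*This holds even if the circuit is only required to be correct on undirected graphs.*

*Proof.* We construct one graph on which every term is linear in the neighborhood, and then show that the resulting linear map is injective on subsets of $\mathcal X$.

Choose $B$ larger than every multiplicity in the finitely many multisets supplied by Lemma 3.1. Take $B$ *leaves* of each float value in $[0,1)$. For every float $\theta\in[0,1)$ and every set of leaves, add a *root* of value $\theta$ adjacent to exactly that set. The edges may be undirected or directed away from the roots.

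Every value-preserving permutation of the leaves extends to an automorphism. The view of a leaf therefore depends only on its value. Consequently, a local term $t_i$ counts, at every root, the neighbors with values in some fixed set $A_i$. Global terms are constant on this graph, and for them we put $A_i=\emptyset$.

For a multiset $M$, let $c(M)\in\mathbb N^r$ list its numbers of elements in $A_1,\dots,A_r$. The verdict at a root with neighbor values $M$ depends only on $\theta$ and $c(M)$. Moreover, $c(M+M')=c(M)+c(M')$.

Suppose that $c(X)=c(Y)$ for distinct $X,Y\subseteq\mathcal X$. By additivity we may remove their intersection. By symmetry we may assume that $x=\min(X\cup Y)$ belongs to $X$. Apply Lemma 3.1 to $x$ and $Y$. Since $c(P+X)=c(P+Y)$, correctness gives

$$\theta>\mathrm{SUM}(P+X)\iff\theta>\mathrm{SUM}(P+Y)$$

for every float $\theta\in[0,1)$. The second sum is below $1/2$, so the two sums are equal. The same holds for $P'$. Item (2) now gives

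$$\mathrm{SUM}(P+Y)=\mathrm{SUM}(P+X)=\mathrm{SUM}(P'+X)=\mathrm{SUM}(P'+Y),$$

contradicting item (1).

Thus $c$ is injective on subsets of $\mathcal X$, and $(|\mathcal X|+1)^r\ge2^{|\mathcal X|}$. The asymptotic form follows from $q-p+1\ge q/p$. □

On $[0,1]$, IEEE single and double precision coincide with $S(24,125)$ and $S(53,1021)$. For these formats the bound exceeds $1.5\cdot10^5$ and $3\cdot10^{14}$, respectively.

A modal circuit can evaluate any sum by counting each float separately, at cost at most $2^w$. Doing this directly with thresholds would multiply the cost by about $2^p$. The next theorem avoids that loss.

**Theorem 3.3 (Thresholds suffice).** *Every network with $L$ layers and dimension $d$ has an equivalent GML formula with $\mathcal O(Ld\,w^32^w)$ modalities, counting shared subformulas once.*

*Proof.* By induction on layers, it suffices to evaluate one sum whose summands are determined by the current views. Zeros can be ignored. Partition the floats in $(0,1]$ into $\mathcal O(q)$ classes of the forms $\{g\}$ and $S\cap(g,2g)$, where $g$ is a power of two. Put $c_g=\min(2^{p+1}g,\omega)$, and let $n$ be the least power of two that is at least $(p+2)2^p$. There are fewer than $n$ floats in $[g,c_g]$.

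Adding a value in $[g,2g)$ leaves an accumulator $a\ge c_g$ unchanged. It takes an accumulator $a<c_g$ into $[g,c_g]$. Repeated addition of $g$ therefore reaches a fixed point within $n$ steps, and $n$ threshold tests determine the effect of the class $\{g\}$.

A summand in $(g,2g)$ strictly increases every $a<c_g$, because $\mathrm{ulp}(a)\le2g$. If this class has at least $n$ summands, its effect is $a\mapsto\max(a,c_g)$. One test detects this case. Otherwise, Lemma A.1 recovers all multiplicities in the class from $\mathcal O(n\log^2n)$ fixed tests.

Composing the effects of the classes gives the sum. The cost is $\mathcal O(qn\log^2n)=\mathcal O(w^32^w)$. □

**Interpretation of the separation.** Passing from GML to arbitrary arithmetic changes the worst-case number of terms per aggregation by at most a polynomial in $w$. In both languages that number is $2^{w\pm\mathcal O(\log w)}$. Listing the floats one at a time is essentially optimal.

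## 4 A SQUARE-ROOT SAVING FROM GUARDED COUNTING

A guarded circuit can choose what to count after inspecting earlier counts, so the linearity argument no longer applies. We instead make the rounding errors compute an inner product. Put

$$R=2^{\lfloor(p-1)/2\rfloor},\qquad K=R/16.$$

Then $K\ge2$ and $R^2\le H\le2R^2$.

For $\alpha,\beta\in\{0,1\}^K$, let the multiset $B(\alpha,\beta)$ contain $R+\frac12$, the triples

$$R+6i+\alpha_i,\qquad R+6i+2+\beta_i,\qquad R+6i+\tfrac72\qquad(1\le i\le K), \tag{6}$$

and a fixed multiset of *fillers*. The values listed so far are below $3R/2$. The fillers are even integers in $[3R/2,2R]$ with total $H-F$, where

$$F=R+\sum_{i=1}^K(3R+18i+6)\le R+\tfrac92RK\le H/3.$$

Such fillers exist. Sums of $k$ of them cover the even integers in $[3kR/2,2kR]$, these intervals leave no gaps for $k\ge3$, and $H-F$ is even and exceeds $9R/2$. In total, $B(\alpha,\beta)$ has at most $H/R\le2R$ elements.

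**Lemma 4.1 (Inner-product lemma).** *Let $u$ be a power of two with $2\eta\le u\le2^{-p-1}$, and let $\delta\in\{0,\dots,2K\}$. Adding the elements of $uB(\alpha,\beta)$ in increasing order to $(H+\delta)u$ gives $(H+\delta')\,2u$, where*

$$\delta'=\lceil\delta/2\rceil+\langle\alpha,\beta\rangle\le2K.$$

*Proof.* Work in units of $u$. Before the fillers, all values stay below $H+F+4K+1<2H$, so (2) applies. The first summand gives the even number $H+R+2\lceil\delta/2\rceil$.

Starting from an even accumulator, the first two additions of triple $i$ are exact. By (3), the whole triple adds

$$3R+18i+6+\mathrm{rnd}\big(\alpha_i+\beta_i-\tfrac12\big)=3R+18i+6+2\alpha_i\beta_i,$$

and the accumulator is even again. The fillers are added exactly, since their partial sums are even integers below $4H$. The result is $2H+2\lceil\delta/2\rceil+2\langle\alpha,\beta\rangle$. □

**Theorem 4.2 (Guarded counting).**

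1. *Every guarded circuit for $D_S$ has cost at least $(q-1)K/(2w)=\Omega(q2^{p/2}/w)$. This holds already on directed or undirected stars with $\mathcal O(q2^{p/2})$ leaves.*
2. *Every network with $L$ layers and dimension $d$ has an equivalent guarded circuit of cost $\mathcal O(Ld\,wq2^{p/2})$.*

*Proof.* For item (1), let $n=(q-1)K$. Alice and Bob hold $n$-bit strings, divided into blocks $\alpha^j,\beta^j\in\{0,1\}^K$ for $1\le j<q$. Put $u_j=2^j\eta$. Form a star whose leaf values are $H/R$ copies of $Ru_1$ together with all the multisets $u_jB(\alpha^j,\beta^j)$. Give the root the value $\frac12+2^{-p}$.

The initial copies sum to $Hu_1$. Block $j$ lies in $(Ru_j,Ru_{j+1}]$, so the blocks are added in order. By Lemma 4.1, the sum is $\frac12+\delta2^{-p}$, where $\delta=0$ exactly when all inner products vanish. The root is therefore accepted exactly when the strings are disjoint.

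Alice owns the $n$ leaves that depend on her string, and Bob owns the $n$ that depend on his. All other nodes are public. The players maintain the views of their own leaves and of the public nodes.

A local term at a leaf depends only on its view and the root's view. To evaluate a term at the root, or a global term, each player announces the count among their own leaves, using $w$ bits. A circuit of cost $r$ thus gives a protocol with $2wr$ bits. Deterministic set disjointness requires at least $n$ bits (Kushilevitz & Nisan, 1997), which proves item (1).

For item (2), it again suffices to evaluate one sum. Each node keeps a float $t$ and the rounded sum $a$ of its neighbor values that are at most $t$. Both start at zero and are functions of the node's view.

In one step, binary search with at most $w$ terms finds the least neighbor value $x>t$. The node stops if there is none, or if $a=\omega$. Otherwise let $u=\mathrm{ulp}(a)$, and partition the positive reals into the cells

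$$(0,u/2),\quad\{u/2\},\quad(u/2,u),\quad\{u\},\quad\dots$$

All floats from $a$ upward are multiples of $u$, and all rounding boundaries there are multiples of $u/2$. Summands in the same cell therefore act identically on every later accumulator. One more term counts the neighbor values above $t$ in the cell of $x$. The node adds $x$ that many times and moves $t$ to the last float in the cell.

Consider the steps that begin with a given value of $u$. They visit distinct cells in increasing order, so the $k$th has $x\ge(k-1)u/4$. Unless it is the last such step, it raises $a$ by at least $(k-3)u/4$ and leaves $a<2Hu$. There are thus $\mathcal O(\sqrt H)$ steps for each of the $2q+1$ values of $u$. A node that has stopped ignores the remaining terms. □

## 5 APPROXIMATE EXTRACTION AND EXACT-ARITHMETIC NETWORKS

The inner product also gives average-case bounds. Let $y$ be the rounded neighbor sum. Define $O_S$ by the two-neuron, depth-one network that accepts when

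$$\sigma(y\oplus2^{-p-1})-\sigma(y)>0.$$

Its encoded size is $\mathcal O(w^2)$.

Put $u=2^{-p-1}$. Let $\mathrm{Star}_{\alpha,\beta}$ have a root of value zero, $H/R$ leaves of value $Ru$, and leaves with values $uB(\alpha,\beta)$. Fix either the directed or the undirected convention. Lemma 4.1 gives $y=(H+\langle\alpha,\beta\rangle)2^{-p}$. By (3),

$$O_S\text{ accepts the root of }\mathrm{Star}_{\alpha,\beta}\iff\langle\alpha,\beta\rangle\text{ is odd}. \tag{7}$$

The *fidelity* of a classifier is its probability of agreeing with $O_S$ at this root, for independent uniform $\alpha,\beta$.

Besides counting circuits, we consider *exact networks*. Such a network is a sequence of neurons evaluated over $\mathbb R$ at every node. A neuron applies an activation to an affine combination of the node's label bits, its earlier neurons, their neighbor sums, and their sums over the graph. Activations are piecewise affine with at most two breakpoints. This includes ReLU, $\sigma$, and step functions. The last neuron is a step function and gives the verdict. Depth is unrestricted, and weights are arbitrary reals.

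**Theorem 5.1 (Approximate extraction).**

1. *A guarded circuit with fidelity at least $\frac12+\gamma$, where $0<\gamma\le\frac12$, has cost at least $\big(K-2\log_2\frac1{2\gamma}\big)/(2p)$.*
2. *An exact network with fidelity at least $\frac12+\frac1K$ has $\Omega(2^{p/8}/\sqrt p)$ neurons.*

*Proof.* For item (1), each player now owns $K<2^p$ leaves. The protocol from Theorem 4.2 uses $c\le2pr$ bits. It partitions the inputs into at most $2^c$ rectangles, on each of which the verdict is constant.

By Lindsey's lemma (Kushilevitz & Nisan, 1997), the sum of $(-1)^{\langle\alpha,\beta\rangle}$ over a rectangle $I$ has absolute value at most $\sqrt{2^K|I|}$. Equation (7) and Cauchy–Schwarz give

$$2\gamma\le4^{-K}\sum_I\sqrt{2^K|I|}\le2^{(c-K)/2}.$$

Rearranging proves item (1).

Item (2) cannot be proved by counting message bits, because one real sum can encode a player's whole input. Appendix B proves it by partitioning the inputs according to the network's activation pattern and bounding the VC dimension of each part. □

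Taking $q=p$ gives floating-point networks of encoded size $\mathcal O(p^2)$ for which both kinds of surrogate need size $2^{\Omega(p)}$ at every fixed fidelity above $1/2$.

## 6 SET QUANTIFIERS AND THE COST OF VERIFICATION

The preceding targets can only summarize a neighborhood. A language that can annotate the neighbors and compare them in pairs avoids the blow-up.

**Theorem 6.1 (Polynomial extraction).** *From a layered network one can compute in polynomial time an equivalent MSO formula, using only the edge relation, the labels, and equality.*

*Proof.* A tuple of $w$ set variables assigns a float to every node. Float operations and comparisons have Boolean circuits of size polynomial in $w$. MSO expresses such a circuit at polynomial cost by quantifying one set for the value of each gate.

The formula guesses all states at all layers and checks the initialization, the transitions, and the verdict. It remains to express that $y$ is the rounded sum of the values $x_i$ at the neighbors $i$ of a given node.

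Guess a float $a_i\ge0$ at each neighbor, and write $b_i=a_i\oplus x_i$. Require the following.

1. If $i\ne j$ and $(x_i,a_i)\le(x_j,a_j)$ lexicographically, then $b_i\le a_j$.
2. Each $a_j$ is zero, or equals $b_i$ for some neighbor $i$ with $a_i<a_j$.
3. The value $y$ is the largest $b_i$, or zero if there are no neighbors.

These conditions hold when $a_i$ is the accumulator just before $x_i$ is added. In particular, if two neighbors have the same pair $(x_i,a_i)$, then neither addition changes the accumulator.

Conversely, number the neighbors in lexicographic order. Condition 1 gives $a_1\le b_1\le a_2\le b_2\le\cdots$. Condition 2 then forces $a_1=0$ and $a_{j+1}=b_j$. Hence $y$ is the rounded sum. □

Comparisons between neighbors are also available to the network. A rounded sum can certify that exponentially many keys are distinct.

**Lemma 6.2 (Distinctness lemma).** *Let $k_1,\dots,k_n,h_1,\dots,h_n\in\{0,\dots,M-1\}$, where $8nM\le H$. In units of $2^{-p}$, let $U$ consist of $H$ copies of 1, the values $4h_i+1$, and the values $4k_i+\frac52$. Obtain $U'$ by replacing each $4k_i+\frac52$ with $4k_i+3$.*

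*If $\mathrm{SUM}(U)=\mathrm{SUM}(U')$, then the $k_i$ are distinct. Conversely, the sums are equal if the $k_i$ are distinct and $h_i=k_i$ for all $i$.*

*Proof.* After the first $H$ summands, both accumulators stay in $[H,2H]$. Integers are added exactly. The summand $4k_i+\frac52$ adds $4k_i+3$ to an odd accumulator and $4k_i+2$ to an even one. It always leaves an even result.

The sums are therefore equal exactly when every half-integer meets an odd accumulator. Equal keys give consecutive half-integers, and the second of them fails this condition. If the keys are distinct and $h_i=k_i$, each half-integer directly follows the odd number $4k_i+1$, which was added to an even accumulator. □

**Theorem 6.3 (Verification).** *Deciding whether a layered network accepts some pointed directed graph is NEXPTIME-complete, with the format given as part of the input. Hardness holds at depth one, and also over undirected graphs.*

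*Proof.* For membership, we use the witness argument of Anonymous (2026, Lemma G.2). Unravel an accepted graph to depth $L$. By the proof of Theorem 3.3, multiplicities beyond $2^{\mathcal O(p)}$ do not affect a sum. At each node, keep at most that many children for each sequence of states. This leaves an accepted tree of exponential size, which can be guessed and evaluated.

For hardness, we reduce from torus tiling. An instance gives a set of tiles, forbidden horizontal and vertical pairs, a number $\ell\ge1$ in unary, and prescribed tiles at an explicit list of positions. Deciding whether the torus of side $2^\ell$ has a valid tiling is NEXPTIME-complete (Börger et al., 1997, Section 6.1).

Call $(i,j,t)$ a *placement* if the prescriptions allow tile $t$ at position $(i,j)$. We define polynomially many *key functions* on placements.

- One maps $(i,j,t)$ to $(i,j,t_0)$, for a fixed tile $t_0$.
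- For each forbidden horizontal pair $(t,t')$ and each $b\in\{0,1\}$, one maps $(i,j,t)$ to $(i+1,j,t')$ whenever $i\equiv b\pmod2$, and fixes all other placements. Indices are taken modulo $2^\ell$.
- Forbidden vertical pairs are treated in the same way.

Let $n=4^\ell$. A list of $n$ placements is a valid tiling exactly when every key function takes distinct values on it. The first function forces one tile per position. A collision under any other function is then an occurrence of its forbidden pair, and every such occurrence causes a collision.

Encode keys as integers below a power of two $M\ge n$, with $\log M$ polynomial in the input. Put $p=q=2\log_2M+11$. A label encodes a placement, a *starter*, or a *helper* $(f,h)$, where $f$ is a key function and $h<M$. All other labels are initialized to zero.

For each $f$, use two coordinates, in units of $2^{-p}$. In both, a starter has value 1 and a helper $(f,h)$ has value $4h+1$. Helpers for other functions have value zero. A placement with key $k$ has values $4k+\frac52$ and $4k+3$, respectively. Further coordinates count starters, placements, and the helpers for each $f$, by giving each of them one unit. The initialization circuit has polynomial size, since $\sigma$-gates simulate Boolean gates and assemble these values exactly from their bits.

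The layer checks that there are $H$ starters, $n$ placements, and $n$ helpers for each $f$. These checks are sound because a count is exact up to $2H$ and never decreases. It also checks that the two sums for each $f$ agree. For each required equality $y=y'$ it outputs $\sigma(y-y')$ and $\sigma(y'-y)$, and the network accepts when the outputs sum to zero.

By Lemma 6.2, the placements adjacent to any accepted node form a valid tiling. Conversely, every valid tiling extends to an accepted star, directed or undirected. □

**Corollary 6.4.** *Unless PSPACE = NEXPTIME, there is no polynomial-time exact translation of depth-one networks into any formalism whose finite satisfiability problem is in PSPACE.*

## 7 DISCUSSION AND CONCLUSION

The cost of describing a floating-point GNN depends on how the target language accesses a neighborhood. Modal counts cost about one term per float, with or without arithmetic. Edge-dependent counts replace $2^p$ by $2^{p/2}$. Set quantification with pairwise comparison gives polynomial size.

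The scope of these results should be kept in mind. They concern sequential summation in increasing order, and their witnesses have exponentially large degree. The upper bounds in Theorems 3.3 and 4.2 charge only for counting terms. The lower bounds do not cover counts indexed by quantified number variables, as in Grohe (2024), or recursive programs that run for exponentially many rounds.

The proofs also identify a remedy on the network side. If the neighbor sum is formed exactly and rounded once, then $p+q+1$ modal terms determine it, one for each binary place. For extraction into arithmetic modal logics, this change of aggregation removes the exponential dependence on the mantissa, which no choice of numerical predicates can do.

## A RECOVERING A MULTISET FROM THRESHOLD TESTS

**Lemma A.1 (Recovery lemma).** *Let $n\ge2$ be a power of two. There are $\mathcal O(n\log^2n)$ tests of the form $[\sum_{x\in A}h(x)\ge k]$ whose answers determine every $h:[n]\to\mathbb N$ of total at most $n$.*

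*Proof.* Fix $t\in\{n,n/2,\dots,1\}$. Call a map from $[n]$ to $2^{16}t$ buckets *good* for a set $U$ if at most $t/4$ elements of $U$ share a bucket with another element of $U$.

Let $|U|\le t$ and choose the map uniformly at random. If it is not good, more than $t/8$ elements of $U$ land in a bucket occupied by an earlier element of $U$. A union bound over the set of these elements bounds the probability by $2^t(2^{-16})^{t/8}=2^{-t}$. There are at most $(n+1)^t$ sets $U$. Hence some family of $\log_2n+2$ maps contains a good map for each of them.

For every $t$, every map in its family, and every bucket, test all thresholds $1\le k\le4n/t$. This uses $\mathcal O(n\log^2n)$ tests.

To decode, suppose $h$ is known outside a set $U$ with $|U|\le t$. This holds initially for $t=n$. Choose a good map for $U$. At most $t/4$ buckets have total at least $4n/t$, and the tests give the exact totals of all other buckets. If one of those other buckets contains exactly one element of $U$, subtracting the known values determines $h$ there.

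At most $t/4+t/4$ values remain unknown, so we can continue with $t/2$. After the step $t=1$, none remain. □

## B THE LOWER BOUND FOR EXACT NETWORKS

We use two published bounds.

- Any $n\ge1$ real polynomials of degree at most $d\ge1$ in $k$ variables realize at most $(8edn)^k$ vectors of signs in $\{-,0,+\}$ (Warren, 1968; Goldberg & Jerrum, 1995).
- Consider a family of subsets of a finite set, with VC dimension at most $\nu$. For $0<\varepsilon<1$, there are at most $e(\nu+1)(2e/\varepsilon)^\nu$ sets such that each member of the family differs from one of them on at most an $\varepsilon$ fraction of the points (Haussler, 1995).

*Proof of Theorem 5.1(2).* Let the network have $s$ neurons. We count its activation patterns, bound the VC dimension associated with each pattern, and then estimate the correlation with (7).

*Patterns.* A *type* is either the root or a leaf label that occurs in some $\mathrm{Star}_{\alpha,\beta}$. There are $\mathcal O(K)$ types. Let $z_j$ denote the sum of neuron $j$ over all leaves.

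Any vector $z\in\mathbb R^s$ determines values for all neurons at all types, as follows. The root's neighbor sum for neuron $j$ is $z_j$. A leaf's neighbor sum is the root's value, or zero in the directed case. The global sum is $z_j$ plus the root's value.

The *pattern* of $z$ records the sign of each pre-activation minus each breakpoint, at every type. Once these signs are fixed for the neurons before $j$, the pre-activations of neuron $j$ are affine in $z_1,\dots,z_{j-1}$. By the sign bound, they extend the partial pattern in at most $\mathcal O(K)^s$ ways. The number $P$ of patterns therefore satisfies $\log P=\mathcal O(s^2\log K)$.

The pattern of the actual vector $z$ determines the verdict. For a pattern $\tau$, let $I_\tau(\alpha)$ be the set of $\beta$ for which the run on $\mathrm{Star}_{\alpha,\beta}$ has pattern $\tau$.

*VC dimension.* Fix $\tau$. Under this pattern, neuron $j$ at each type is a fixed affine function of $z_1,\dots,z_{j-1}$. Summing over the leaves gives a triangular system

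$$z_j=f_j^\alpha(z_1,\dots,z_{j-1})+g_j^\beta(z_1,\dots,z_{j-1})\qquad(1\le j\le s). \tag{8}$$

Here the affine function $f_j^\alpha$ collects Alice's leaves, and $g_j^\beta$ collects the others. By induction on $j$, the run has pattern $\tau$ exactly when the affine pre-activations, evaluated at the solution of (8), satisfy the sign conditions of $\tau$.

The functions $f_j^\alpha$ have at most $s^2$ coefficients in total. For fixed $\beta$, the solution of (8) is polynomial of degree at most $s$ in these coefficients. Thus membership of $\beta$ in $I_\tau(\alpha)$ is determined by the signs of $\mathcal O(sK)$ such polynomials.

If the family $\{I_\tau(\alpha)\}_\alpha$ shatters $n$ points, the sign bound gives $2^n\le\mathcal O(s^2Kn)^{s^2}$. Its VC dimension is therefore at most some $\nu=\mathcal O(s^2\log(sK))$.

*Correlation.* Put $\gamma=1/K$ and $\varepsilon=\gamma/P$. Haussler's bound gives sets $C_1,\dots,C_J$, with $\log J=\mathcal O(\nu\log(P/\gamma))$, such that each $I_\tau(\alpha)$ is within $\varepsilon$ of some $C_{i(\alpha)}$. We may use the same $J$ for every $\tau$. Write

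$$\widehat C_i(\alpha)=\mathbb E_\beta\big[\mathbf 1_{C_i}(\beta)(-1)^{\langle\alpha,\beta\rangle}\big].$$

Parseval's identity gives $\sum_\alpha\widehat C_i(\alpha)^2\le1$ for each $i$. By Cauchy–Schwarz,

$$\Big|\mathbb E_{\alpha,\beta}\big[\mathbf 1_{I_\tau(\alpha)}(\beta)(-1)^{\langle\alpha,\beta\rangle}\big]\Big|\le\varepsilon+\mathbb E_\alpha\big|\widehat C_{i(\alpha)}(\alpha)\big|\le\varepsilon+\sqrt{J2^{-K}}.$$

The verdict is constant on each pattern. Summing over patterns and using (7), fidelity $\frac12+\gamma$ implies

$$2\gamma\le P\big(\varepsilon+\sqrt{J2^{-K}}\big),\qquad\text{so}\qquad2^K\le J(P/\gamma)^2.$$

Taking logarithms gives $K=\mathcal O(s^4\log^2(sK))$. If $s\ge K$, the claim is immediate. Otherwise $s=\Omega(K^{1/4}/\sqrt{\log K})=\Omega(2^{p/8}/\sqrt p)$. □
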